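# Quantifier-Free Interpolation at All Finite Types in Extensions of Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presburger arithmetic with integer division and uninterpreted first-order functions is known to have quantifier-free Craig interpolants. We prove that this remains true, with computable interpolants, when formulae may contain simply typed λ-terms and uninterpreted symbols of every finite type. Equality is restricted to the base type, and function types denote full function spaces. The result is an instance of an exact criterion for one-sorted theories with if-then-else and two distinct constants. Such a theory has quantifier-free interpolation at all finite types if and only if it has it for symbols of order at most two, and if and only if it satisfies an amalgamation condition on term-definable functions. This condition is strictly stronger than being equality interpolating. For Presburger arithmetic, closure under interpolation extends to equations between arrays built with *store*, at the price of one form of guarded quantifier.

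## 1 Introduction

A *Craig interpolant* for an unsatisfiable conjunction $A\wedge B$ is a consequence of $A$ that contradicts $B$ and mentions only the uninterpreted symbols common to both. Model checkers use interpolants as candidate invariants and feed them back into later queries [20]. They therefore need logics that are *closed under interpolation*.

Brillout, Kroening, Rümmer and Wahl [5] studied this requirement for Presburger arithmetic. They showed that a single uninterpreted predicate destroys quantifier-free interpolation, and that integer division restores it, also in the presence of uninterpreted functions (the logic PAID+UF). Bruttomesso, Ghilardi and Ranise [8] later found the general reason: a theory has quantifier-free interpolants in the presence of uninterpreted first-order symbols exactly if it has *strong amalgamation*.

First-order symbols can abstract operations on numbers. Many program operations, however, act on functions: the checksum of a shifted array, a procedure that receives a callback, or a sum over a given expression. Abstracting them produces terms like $P(\lambda x.\,f(x+c))$, in which $P$ is an uninterpreted symbol of higher type. Higher-order logic has trivial interpolants, obtained by quantifying over the local symbols. The question is whether quantifiers can be avoided.

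The first-order arguments do not answer this question. They rely on a formula inspecting finitely many values of each symbol. In $P(\lambda x.\,P(\lambda y.\,t))$, the argument of the outer $P$ depends on infinitely many values of $P$ itself, possibly including the value being computed.

We show that PAID is nevertheless closed under interpolation when extended by λ-terms and uninterpreted symbols of all finite types, as long as equations are between integers. More generally, we determine the one-sorted theories with if-then-else and two distinct constants for which this holds. They are the theories with *functional amalgamation*, a strengthening of strong amalgamation that refers to the base theory alone. The main step is to prove that adding a layer of uninterpreted symbols preserves functional amalgamation.

In summary, the conditions for quantifier-free interpolation change between symbols of order one and order two, and never change again. Presburger arithmetic with integer division satisfies the condition for all orders. We also extend the resulting logic by extensional arrays, using a guarded quantifier over the positions at which two arrays differ. Interpolants are computed by search, and we give no bound on their size.

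## 2 Background

### 2.1 Base Theories with Higher-Order Symbols

*Base theories.* Let $\Sigma$ be a set of function symbols over one sort $\iota$, including $0$, $1$ and $\mathit{ite}$. A *base theory* is a class $\mathcal K$ of $\Sigma$-structures in which $0\neq1$, and in which $\mathit{ite}(x,y,u,v)$ is $u$ if $x=y$ and $v$ otherwise. Predicates are represented by characteristic functions. Every quantifier-free formula $\phi$ thus has a term $[\phi]$ with value $1$ if $\phi$ holds and $0$ otherwise. Throughout, $T$ is the set of universal sentences true in $\mathcal K$.

Following [5], we write PAID for $\mathcal K=\{\mathbb Z\}$ with $0,1,+,-,\leq,\mathit{ite}$ and integer division $t\div k$ by each positive literal $k$.

*Higher-order symbols.* Types, terms and formulae of the logic $\mathcal K$+HO are given by

$$\sigma ::= \iota \mid \sigma\to\sigma \qquad t ::= x \mid c \mid g \mid t\,t \mid \lambda x.\,t \qquad \phi ::= t\doteq t \mid \neg\phi \mid \phi\wedge\phi \mid \phi\vee\phi .$$

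Here $x$ ranges over variables, $c$ over uninterpreted symbols of arbitrary type, and $g$ over $\Sigma$. Terms are well typed, and both sides of an equation have type $\iota$. A *standard model* consists of a structure $M\in\mathcal K$ and values for the uninterpreted symbols in the full type hierarchy over $M$. Satisfiability refers to standard models. The *order* of $\iota$ is $0$, and that of $\sigma_1\to\dots\to\sigma_k\to\iota$ is one more than the largest order of a $\sigma_i$.

Every term of type $\iota$ has a long βη-normal form, generated by

$$t ::= x \mid c \mid g(t,\dots,t) \mid F(\lambda\bar y_1.\,t,\ \dots,\ \lambda\bar y_k.\,t). \tag{1}$$

Here $x,c$ have type $\iota$, the head $F$ is a variable or uninterpreted symbol of function type, and the lists $\bar y_i$ may be empty. The normal form of a formula with symbols of order at most one is a first-order formula.

### 2.2 Amalgamation

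We assume basic model theory [12]. Let $U$ be a $\forall\exists$-theory, possibly many-sorted, whose symbols are functions with result sort $\iota$. We require $0$, $1$, $\mathit{ite}$, and an equality test for each further sort. The theory $T$ is one example.

A *$U$-structure* is a substructure of a model of $U$; its sorts other than $\iota$ may be empty. We write $\langle C,\bar a\rangle$ for the structure generated by $C$ and $\bar a$. The *diagram* of $\bar a$ over $C$ is the set of quantifier-free formulae over $C$ that $\bar a$ satisfies.

A *function over* a $U$-structure $D$ is an expression $\lambda\bar y.\,t(\bar a,\bar y)$, where $t$ is a first-order term of sort $\iota$ and $\bar a$ is from $D$. Two such expressions are identified if they agree in every model of $U$ extending $D$. The set of functions over $D$ is $\mathrm{Fun}(D)$.

**Definition 1.** $U$ has *amalgamation* if any two $U$-structures $D,D'$ with a common substructure $C$ embed over $C$ into one $U$-structure. It has *strong* amalgamation if we can arrange $D\cap D'=C$. It has *functional* amalgamation if we can arrange that $D$ and $D'$ are *apart* over $C$:

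$$D\cap D'=C \qquad\text{and}\qquad \mathrm{Fun}(D)\cap\mathrm{Fun}(D')=\mathrm{Fun}(C).$$

The second equation is meaningful because, under amalgamation, equality of two functions depends only on the diagram of their parameters. By compactness, a true equality of functions is entailed by a single formula of that diagram.

Under amalgamation, every $U$-structure $C$ has a *universal domain* $\mathbb U\supseteq C$, obtained by the usual chain construction (cf. [16]). It has two properties:

- For finite $\bar a$ in $\mathbb U$, every finitely generated extension of $\langle C,\bar a\rangle$ embeds into $\mathbb U$ over $\langle C,\bar a\rangle$.
- Finite tuples with the same diagram over $C$ lie in the same orbit of $\mathrm{Aut}(\mathbb U/C)$.

By the first property, $\mathbb U$ is a model of $U$, and distinct functions differ at some point of $\mathbb U$.

We also use a consequence of compactness, which we call *separation*. Let $\Gamma_1,\Gamma_2$ be sets of formulae and $\bar z$ a possibly infinite tuple of variables. If no diagram of $\bar z$ is consistent with both sets, then some quantifier-free formula in $\bar z$ follows from $\Gamma_1$ and contradicts $\Gamma_2$. In particular, amalgamation yields quantifier-free interpolants modulo $U$ [1].

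The next lemma is proved in Appendix A.

**Lemma 2 (Orbits).** *Suppose $U$ has strong amalgamation. Then $U$ has functional amalgamation if and only if, for every $C$ and some (equivalently, every) universal domain $\mathbb U$ over $C$, each function with a finite orbit under $\mathrm{Aut}(\mathbb U/C)$ is fixed by that group.*

A structure $M$ has *Skolem terms* if for every formula $\psi(\bar x,y)$ there is a term $t(\bar x)$ with $M\models\exists y.\,\psi\to\psi(\bar x,t(\bar x))$.

**Lemma 3.** *If $\mathcal K=\{M\}$ and $M$ has Skolem terms, then $T$ has functional amalgamation.*

*Proof.* All inclusions between models of $T$ are elementary. We use the standard coheir amalgam. To the elementary diagrams of $D$ and $D'$, add $\neg\psi(\bar a,\bar b)$ whenever $\bar a$ is from $D$, $\bar b$ is from $D'\setminus C$, and no $\bar c$ from $C$ satisfies $\psi(\bar a,\bar c)$. Every finite subset is satisfied in $D$ by interpreting $\bar b$ in $C$. In a model of the whole set, $a=b$ implies $a\in C$. Likewise, $\forall\bar y.\,s(\bar a,\bar y)\doteq t(\bar b,\bar y)$ implies the same formula with some $\bar c$ in place of $\bar b$. □

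## 3 Interpolation for Higher-Order Symbols

### 3.1 A Characterisation of Closure

We begin with one positive and one negative example. Let $\mathit{store}(f,i,v)$ abbreviate $\lambda x.\,\mathit{ite}(x,i,v,f\,x)$.

*Example 4.* The conjunction of the PAID+HO formulae

$$\begin{aligned}A&=\ 2c\doteq n\ \wedge\ f(i)\doteq v\ \wedge\ P(\lambda x.\,\mathit{store}(f,i,v)(x+c))\doteq1,\\ B&=\ 2d\doteq n\ \wedge\ P(\lambda x.\,f(x+n-d))\doteq0\end{aligned}$$

is unsatisfiable. An interpolant is $P(\lambda x.\,f(x+n\div2))\doteq1$. It applies $P$ to a shared description of a function that each side describes with local symbols. □

*Example 5.* Let $\mathcal K$ consist of the structures in which the elements other than $0,1$ carry an equivalence relation $\sim$ with at most two classes. This theory has strong amalgamation, so it has interpolants for symbols of order one [8]. Consider

$$\begin{aligned}A&=\ a\sim a\ \wedge\ b\sim b\ \wedge\ a\not\sim b\ \wedge\ P(\lambda x.[x\sim a])\doteq1\ \wedge\ P(\lambda x.[x\sim b])\doteq1,\\ B&=\ c\sim c\ \wedge\ P(\lambda x.[x\sim c])\doteq0 .\end{aligned}$$

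The conjunction is unsatisfiable. Take two classes of equal size, and let $P$ be $1$ on their characteristic functions and $0$ elsewhere. A closed term whose only uninterpreted symbol is $P$ is invariant under swapping the classes, so it denotes neither class. No shared formula therefore distinguishes this $P$, which is compatible with $A$, from the constant $0$, which is compatible with $B$. There is no interpolant. □

Given strong amalgamation, finite orbits like the one in Example 5 are the only obstruction.

**Theorem 6.** *For every base theory $\mathcal K$, the following are equivalent:*

*(i) $\mathcal K$+HO is closed under interpolation.*

*(ii) Every unsatisfiable conjunction of two $\mathcal K$+HO formulae whose symbols have order at most two has a $\mathcal K$+HO interpolant.*

*(iii) $T$ has functional amalgamation.*

*If these conditions hold, $\Sigma$ is computable and $T$ is recursively enumerable, then interpolants are computable.*

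**Corollary 7.** *PAID+HO is closed under interpolation, and interpolants are computable.*

*Proof.* A witness of least absolute value, preferring the positive one, is definable in Presburger arithmetic. Definable functions are piecewise affine with rational coefficients [10], and the pieces have quantifier-free definitions. Hence PAID has Skolem terms, and Lem. 3 applies. □

Lem. 3 also gives closure for the real field with a symbol for each function definable without parameters.

### 3.2 A First-Order Encoding

Fix a finite set $\Theta$ of function types that contains those of the symbols at hand, together with all function types occurring as arguments of its members.

*Named models.* A *named model* has a $\Sigma$-structure $M=N_\iota$ and, for each $\sigma\in\Theta$, a non-empty set $N_\sigma$ of *names*. For $\sigma=\sigma_1\to\dots\to\sigma_k\to\iota$, a *query* is a tuple $(n,h_1,\dots,h_k)$ with $n\in N_\sigma$ and

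$$h_i\colon N_{\tau_1}\times\dots\times N_{\tau_l}\to M,\qquad\text{where }\sigma_i=\tau_1\to\dots\to\tau_l\to\iota .$$

The model also has an arbitrary map $\mathit{app}$ from queries to $M$. Terms (1) are evaluated by letting variables and symbols of type $\sigma$ range over $N_\sigma$, and using $\mathit{app}$ in the last clause. We also admit tests $[F\doteq F']$ between names. Standard models are named models in which every function is its own name.

*Levels.* Let $\Sigma_0$ extend $\Sigma$ by a sort of names for each $\sigma\in\Theta$ and by the name tests. Let $T_0$ extend $T$ by the definitions of these tests. An *$r$-query term* is an expression

$$q(\bar x)=(F,\lambda\bar y_1.\,t_1,\dots,\lambda\bar y_k.\,t_k),$$

where $F$ is a name variable, the $t_i$ are $\Sigma_r$-terms, and $\bar x$ lists the free variables. The signature $\Sigma_{r+1}\supseteq\Sigma_r$ has a first-order symbol $f_q$ for each such $q$. The theory $T_{r+1}$ adds to $T_r$ the consistency axioms

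$$\forall\bar x,\bar x'.\ \Big(F\doteq F'\wedge\bigwedge_i\forall\bar y_i.\,t_i\doteq t_i'\ \to\ f_q(\bar x)\doteq f_{q'}(\bar x')\Big) \tag{2}$$

for all $r$-query terms $q(\bar x),q'(\bar x')$ of the same type. These are $\forall\exists$-sentences.

Every term (1) translates into a $\Sigma_r$-term for some $r$, and every $\Sigma_r$-term unfolds into a term (1) with name tests. A named model over a model of $T$ induces a model of each $T_r$. Conversely, every model of $T_r$ arises in this way: define $\mathit{app}$ by the symbols $f_q$, which is unambiguous by (2), and by $0$ elsewhere.

Models of $T_r$ may contain non-standard numbers. The following lemma, proved in Appendix C, shows that this does not affect satisfiability.

**Lemma 8 (Transfer).** *For a $\mathcal K$+HO formula $\phi$ with translation in $\Sigma_r$, the following are equivalent:*

*(a) $\phi$ is satisfiable.*

*(b) Its translation is satisfiable modulo $T_r$.*

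*(c) A satisfiable formula is obtained from $\phi$ by replacing its uninterpreted function symbols with closed λ-terms whose uninterpreted symbols all have type $\iota$.*

For PAID, the negation of (b) and condition (c) are both semi-decidable. The interpolants of Corollary 7 can therefore be passed to a decision procedure.

### 3.3 Proof of the Characterisation

The central ingredient is the next lemma, proved in Appendix B.

**Lemma 9 (Lifting).** *If $T$ has functional amalgamation, then so does every $T_r$.*

*Proof (of Theorem 6).* The implication from (i) to (ii) is trivial.

*(iii) implies (i).* Let $A\wedge B$ be unsatisfiable. By Lem. 8 it is unsatisfiable modulo some $T_r$. By Lem. 9 and separation, it has a quantifier-free interpolant modulo $T_r$. Unfold this interpolant into a formula $I$ built from terms (1) and name tests, and rename its bound variables apart.

It remains to remove the tests. Let $t^\circ$ result from $t$ by replacing $[F\doteq F']$ with $1$ if $F$ and $F'$ are the same symbol or variable, and with $0$ otherwise.

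Given a standard model, form a named model whose names are pairs $(d,j)$ of a function $d$ and a *tag* $j\in\mathbb N$. For a map $h$ on names and base elements, put $h^\circ(\bar d)=v$ if $h$ has value $v$ whenever the functions in $\bar d$ receive pairwise distinct, sufficiently large tags. Put $h^\circ(\bar d)=0$ if there is no such $v$. Define

$$\mathit{app}((d,j),h_1,\dots,h_k)=d(h_1^\circ,\dots,h_k^\circ).$$

Suppose that distinct symbols and free variables of function type receive distinct tags. Then $t$ has the same value in the named model as $t^\circ$ has in the standard model. This follows by induction on $t$: below an abstraction, large and pairwise distinct tags preserve the assumption. Since $A$ and $B$ contain no tests, $I^\circ$ is an interpolant in $\mathcal K$+HO.

Under the effectiveness assumptions, Lem. 8(b) makes unsatisfiability semi-decidable. An interpolant is then found by dovetailing over all candidates.

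*(ii) implies (iii).* By Lem. 8, formulae valid over $\mathcal K$ are valid over every model of $T$.

We first obtain strong amalgamation, as in [8]. Given $C\subseteq D,D'$, extend the diagram of $D$ by $f(a)\doteq1$ for $a\in D\setminus C$. Extend that of $D'$ by $f(b)\doteq0$ for $b\in D'$. If the union were inconsistent with $T$, finite parts would have an interpolant over $f$ and $C$, whose normal form is first-order. It would be true in $D$, with $f$ the indicator of $D\setminus C$, and false in $D'$, with $f=0$. This is impossible, since both structures restrict to $C$ with $f=0$.

Now suppose that $h(\bar a)=\lambda\bar y.\,t(\bar a,\bar y)$ has an orbit of finite size $n\geq2$ in a universal domain $\mathbb U$ over $C$. By compactness, the diagram of $\bar a$ over $C$ contains a formula $\theta$ whose solutions give at most $n$ different functions in any model of $T$. Put

$$\begin{aligned}A&=\bigwedge_{i\leq n}\big(\theta(\bar z_i)\wedge P(h(\bar z_i))\doteq1\big)\ \wedge\bigwedge_{i<j\leq n}t(\bar z_i,\bar w_{ij})\not\doteq t(\bar z_j,\bar w_{ij}),\\ B&=\theta(\bar z)\wedge P(h(\bar z))\doteq0 .\end{aligned}$$

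Only $P$ and constants for elements of $C$ are shared, and $A\wedge B$ is unsatisfiable. Over $\mathbb U$, we can satisfy $A$ with $P$ the indicator of the orbit, and $B$ with $P=0$.

In the normal form of a shared formula, each outermost occurrence of $P$ is applied to a function fixed by $\mathrm{Aut}(\mathbb U/C)$. This function is not in the orbit, so the application has value $0$ under both interpretations. Hence no interpolant exists, contradicting (ii). Lem. 2 now gives (iii). □

## 4 Interpolation for the Theory of Extensional Arrays

PAID+HO treats arrays as terms of type $\iota\to\iota$, but cannot assert their equality. Equations between arbitrary λ-terms would express universal quantifiers and make satisfiability undecidable [15]. Equations between *store*-terms can be added, however.

Let $\mathit{diff}_k(a,b,\bar x)$ state that $x_1<\dots<x_k$ are exactly the positions at which $a$ and $b$ differ. The logic PAID+HO+AR adds to the grammar of formulae the guarded quantifiers

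$$\exists x_1,\dots,x_k.\ (\mathit{diff}_k(a,b,\bar x)\wedge\phi),$$

where $k\geq0$ and $a,b$ are uninterpreted symbols of type $\iota\to\iota$. These quantifiers cannot occur inside terms.

The logic expresses every equation between *store*-terms over $a$ and $b$. Such an equation holds exactly if, for some $k$ bounded by the number of writes, $a$ and $b$ differ at $k$ positions and the two sides agree there and at all written indices.

**Theorem 10.** *PAID+HO+AR is closed under interpolation, and interpolants are computable.*

*Proof.* Let $K$ bound the numbers $k$ in $A\wedge B$, and let $n$ be the number of array symbols. Write $a=_{\bar c}b$ if $a$ and $b$ agree outside $\bar c$.

For each pair of symbols in a guard of $A$, distinguish whether they differ at $0,\dots,K$ or more positions. Name these positions, or $K+1$ of them, by fresh constants. This turns $A$ into a disjunction of formulae $A_0\wedge\bigwedge a=_{\bar c}b$, with $A_0$ in PAID+HO and $|\bar c|\leq K$. Do the same for $B$. It suffices to interpolate one pair of disjuncts, again called $A$ and $B$.

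Call two shared arrays *near* if they differ at no more than $nK$ positions. Using guards, split into cases according to which pairs are near and at how many positions they differ. Fix a case, and let $\bar x$ list all these positions. Choose a root in each connected component of the nearness graph.

If a path of constraints of $A$ joins two components, then $A$ is false in this case and we use the interpolant *false*. If this happens for $B$, we use *true*.

Otherwise, regard $\bar x$ as shared constants. Replace every shared non-root array $a$ by $\mathit{store}(\mathit{root},\bar x,\bar v_a)$, with fresh shared constants $\bar v_a$. The conjunction stays unsatisfiable.

Each connected group of arrays in the constraints of $A$ now contains at most one shared root. If it contains none, choose a local root. Let $\bar z$ list $\bar x$ and all indices $\bar c$ of $A$. Every other array in the group agrees with the root outside $\bar z$, so we replace it by $\mathit{store}(\mathit{root},\bar z,\bar v)$ with fresh local constants $\bar v$. Each constraint then only has to be checked at $\bar z$, and becomes a PAID+HO formula. Treat $B$ in the same way.

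Corollary 7 gives an interpolant for the resulting pair. Substitute $a(\bar x)$ for $\bar v_a$ in it, and place it under the guards describing the case. The disjunction over all cases is an interpolant for $A\wedge B$. □

## 5 Related Work and Conclusion

**Related work.** The closest results are the closure of PAID+UF [5] and the characterisation of first-order interpolation in [8], which generalises the equality interpolating theories of Yorsh and Musuvathi [23]. Theorem 6 is the higher-order counterpart of that characterisation, and Example 5 separates the two conditions. The link between amalgamation and interpolation goes back to Bacsich [1].

For arrays, [5] obtains closure only for small fragments. Bruttomesso et al. [7] obtain it by adding a function that returns a differing index. The reasoning about finitely many differences in Sect. 4 follows [7, 13]; the addition here is its combination with higher-order symbols. Raya and Ringeissen [18] treat pointwise array constraints. The array property fragment is not closed under interpolation [14], and is not contained in our logics.

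Equality of λ-terms in full type hierarchies was studied by Friedman [11] and, with sum types, by Scherer [21]. Brown and Smolka [6] prove completeness for standard models when equality and quantification are restricted to base types. Barbosa et al. [2] extend SMT solvers to higher-order logic. These works do not address Craig interpolation modulo theories.

Our encoding uses the ideas of defunctionalisation [19] and of replacing abstractions by first-order symbols, as in [3]. The passage from $T_r$ to $T_{r+1}$ resembles the generic expansions of Winkler [22] and of Chatzidakis and Pillay [9], although we do not construct model companions. Lem. 13 below was suggested by the theorem that a set at uniformly bounded distance from its translates is close to an invariant set [4].

**Conclusion.** For one-sorted theories with if-then-else and two distinct constants, functional amalgamation decides whether quantifier-free interpolation survives the addition of higher-order symbols. Integer division, introduced in [5] to handle uninterpreted predicates, suffices at every finite type. It remains open how large the interpolants have to be, and whether they can be extracted efficiently from proofs.

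## A Lemma 2: Functional Amalgamation and Finite Orbits

We use the following intermediate result.

**Lemma 11 (Gluing).** *Let $C\subseteq D$ be $U$-structures and $h\in\mathrm{Fun}(D)$. Let $\Sigma'$ be a subsignature containing $0$, $1$, $\mathit{ite}$ and the tests. Suppose that for every $\Sigma'$-diagram $\pi(\bar y)$ over $C$ there is a $\Sigma'$-term $t_\pi$ over $C$ such that $U$, the diagram of $D$, and $\pi$ entail $h(\bar y)\doteq t_\pi(\bar y)$. Then $h$ is given by a $\Sigma'$-term over $C$.*

*Proof.* By compactness, each $\pi$ can be replaced in its entailment by one formula $\theta_\pi\in\pi$. By compactness again, finitely many $\theta_\pi$ cover all tuples. Combine the corresponding terms using $\mathit{ite}$. □

*Proof (of Lemma 2).* Assume functional amalgamation, and let $h\in\mathrm{Fun}(\langle C,\bar a\rangle)$ have an orbit of size $n$. The domain $\mathbb U$ contains $n+1$ pairwise apart copies of $\langle C,\bar a\rangle$. Two of the copies of $h$ coincide. They therefore lie in $\mathrm{Fun}(C)$, and $h$ is fixed.

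For the converse, the same argument with strong amalgamation shows that an element outside $\langle C,\bar w\rangle$ has an infinite orbit under $\mathrm{Aut}(\mathbb U/C,\bar w)$.

Suppose a function $h$ over $\langle C,\bar a\rangle$ is fixed. Then $h(\bar w)\in\langle C,\bar w\rangle$ for every $\bar w$, say $h(\bar w)=t(\bar w)$ for a term $t$ over $C$. The same equation holds on the whole orbit of $\bar w$. Since every finitely generated extension of $\langle C,\bar a\rangle$ embeds into $\mathbb U$, Lem. 11 gives $h\in\mathrm{Fun}(C)$. By the assumption on orbits, all functions outside $\mathrm{Fun}(C)$ thus have infinite orbits.

Given $C\subseteq D,D'$, consider $U$, the two diagrams, and sentences stating that each element or function of $D$ not belonging to $C$ differs from each one of $D'$. A finite subset concerns finitely generated extensions of $C$, which we embed into $\mathbb U$. Neumann's lemma [17] states that a finite set of points with infinite orbits can be moved off any given finite set by a group element. It shows that the finite subset is satisfiable in $\mathbb U$. Compactness yields the amalgam. □

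## B Lemma 9: Lifting Functional Amalgamation

### B.1 Answer Maps

We speak of *$r$-structures* and *$r$-functions* for $U=T_r$. An *$r$-query over* $Y$ consists of a name from $Y$ and $r$-functions over $Y$ of the appropriate sorts. An $r$-function is *old over* $Y$ if $r\geq1$ and it is given by a $\Sigma_{r-1}$-term over $Y$. A query is old if all its functions are. Functions and queries that are not old are *new*.

We prove two statements by induction on $r$:

- $(\mathrm F_r)$ $T_r$ has functional amalgamation.
- $(\mathrm O_r)$ For $r$-structures $Y\subseteq Y'$, a function over $Y$ that is old over $Y'$ is old over $Y$.

Statement $(\mathrm O_0)$ is vacuous. For $(\mathrm F_0)$, strong amalgamation follows by taking disjoint unions of names. As a universal domain, take one for $T$ together with infinitely many further names of each sort. Its automorphism group is the product of the base group and infinite symmetric groups.

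Let $h$ have a finite orbit. Infinite symmetric groups have no proper subgroups of finite index, so they fix $h$. Instantiating the name arguments of $h$ gives base functions with finite orbits under the base group, and these are fixed by Lem. 2. Hence $h$ is fixed, and Lem. 2 gives $(\mathrm F_0)$.

From now on, assume $(\mathrm F_r)$ and $(\mathrm O_r)$. An old query $q(\bar a)$ over an $r$-structure $Y$ already has an answer $f_q(\bar a)\in Y$, well defined by (2). An *answer map* on $Y$ assigns an element of sort $\iota$ to every $r$-query over $Y$, and gives old queries their existing answers.

**Lemma 12.** *(a) An answer map on $Y$ extends to every $r$-structure $Y'\supseteq Y$, with arbitrary answers to the new queries that are not over $Y$.*

*(b) The $(r+1)$-structures are exactly the pairs $(Y,\alpha)$ of an $r$-structure and an answer map, where $f_q(\bar a)=\alpha(q(\bar a))$.*

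*(c) Distinct $r$-functions over $Y$ remain distinct over $(Y,\alpha)$.*

*Proof.* Part (a) follows from $(\mathrm O_r)$. Every $(r+1)$-structure defines an answer map by (2). Conversely, extend a given $\alpha$ to a universal domain for $T_r$ over $Y$. Queries that agree pointwise on this domain are equal, so the expansion satisfies (2). This proves (b). Distinct $r$-functions differ at a point of this model, which proves (c). □

Suppose several $(r+1)$-structures extend $C$, and their reducts lie pairwise apart over $C$ in an $r$-structure $Y$. They share only queries over $C$, so by $(\mathrm O_r)$ their answer maps have a common extension to $Y$. Together with $(\mathrm F_r)$, this shows:

$$(r+1)\text{-structures can be amalgamated so that their }\Sigma_r\text{-reducts are apart.}\tag{3}$$

In particular, $T_{r+1}$ has strong amalgamation.

For $(\mathrm O_{r+1})$, let $h$ over $Y$ equal an $r$-function $g$ over $Y'$. Amalgamate two copies of $Y'$ over $Y$ by (3). Both copies of $g$ equal $h$, so they are equal as $r$-functions by Lem. 12(c). Thus $g$ is an $r$-function over $Y$.

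By Lem. 2, it remains to show that $(r+1)$-functions with finite orbits are fixed.

### B.2 Chains Avoiding a Set of Queries

Let $\mathbb U$ be a universal domain for $T_{r+1}$ over $C$. Single letters now denote finite tuples, and $\mathrm{cl}(z)$ is the set of $r$-queries over $\langle C,z\rangle$. By (3), any tuple $a$ can be *moved over $d$ away from $b$*: some automorphism $g$ fixing $C$ and $d$ satisfies

$$\mathrm{cl}(d,ga)\cap\mathrm{cl}(d,b)=\mathrm{cl}(d).$$

Evaluating a quantifier-free formula *asks* one $r$-query for each occurrence of a symbol $f_q$. Changing the answers to other queries does not affect the evaluation.

Fix an orbit $\Omega$ of tuples and finitely many quantifier-free formulae over $C$. For $z,z'\in\Omega$, let $S(z,z')\subseteq\mathrm{cl}(z,z')$ be the set of queries asked by these formulae at $(z,z')$ and at $(z',z)$. The size of this set is bounded. A *chain* is a sequence $\gamma=z_0,\dots,z_m$ in $\Omega$ with $m\geq1$. We put $S(\gamma)=\bigcup_iS(z_i,z_{i+1})$.

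**Lemma 13.** *Let $x,y\in\Omega$, and let $W$ be a finite set of queries disjoint from $\mathrm{cl}(x)\cup\mathrm{cl}(y)$. Then some chain $\gamma$ from $x$ to $y$ has $S(\gamma)\cap W=\emptyset$.*

*Proof.* For a chain from $x$ to $y$, define

$$\mathrm{core}(\gamma)=\big(S(\gamma)\cap\mathrm{cl}(x,y)\big)\setminus\big(\mathrm{cl}(x)\cup\mathrm{cl}(y)\big).$$

Let $w(x,y)$ be the least size of such a core. It suffices to prove that $w$ is always $0$, since a chain with empty core can be moved over $(x,y)$ away from the parameters of $W$.

The function $w$ is bounded and invariant under automorphisms. Choose $(x,y)$ maximising it. Move $(x,y)$ over the empty tuple away from $x$, and then move the result over $x$ away from $y$. This gives a conjugate $(z,z')$ of $(x,y)$ with

$$\mathrm{cl}(x,z,z')\cap\mathrm{cl}(x,y)=\mathrm{cl}(x),\qquad \mathrm{cl}(z,z')\cap\mathrm{cl}(x,y)=\mathrm{cl}(\emptyset).\tag{4}$$

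Take a chain $\gamma$ from $z$ to $y$ with smallest core, and move it over $(z,y)$ away from $(x,z')$. Then

$$S(\gamma)\cap\mathrm{cl}(x,y,z,z')\ \subseteq\ \mathrm{core}(\gamma)\cup\mathrm{cl}(z)\cup\mathrm{cl}(y).\tag{5}$$

Prefixing $\gamma$ with $x$ gives a chain from $x$ to $y$. By (4) and (5), its core is contained in $\mathrm{core}(\gamma)\cap\mathrm{cl}(x,y)$. That core has at least $w(x,y)\geq w(z,y)=|\mathrm{core}(\gamma)|$ elements. Therefore $\mathrm{core}(\gamma)\subseteq\mathrm{cl}(x,y)$.

Using (4) and (5) again, we obtain $S(\gamma)\cap\mathrm{cl}(z,z')\subseteq\mathrm{cl}(z)$. In the same way, some chain $\gamma'$ from $z'$ to $y$ satisfies $S(\gamma')\cap\mathrm{cl}(z,z')\subseteq\mathrm{cl}(z')$. Following $\gamma$ and then $\gamma'$ backwards leads from $z$ to $z'$ with empty core. Hence $w(x,y)=w(z,z')=0$. □

### B.3 Descent of Finite Orbits

**Lemma 14.** *Every $(r+1)$-function over $\mathbb U$ with a finite orbit is fixed.*

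*Proof.* Let $h(a)$ have an orbit of size $n$, and let $p$ be the diagram of $a$ over $C$. We show that equality of conjugates does not depend on the answers to mixed queries, and then apply $(\mathrm F_r)$.

*Step 1: equality of conjugates is quantifier-free.* For solutions $z,z'$ of $p$, consider two conditions:

- There are solutions $z_2,\dots,z_n$ of $p$ whose functions are pairwise different, and different from both $h(z)$ and $h(z')$.
- The functions $h(z)$ and $h(z')$ are different.

No diagram of $(z,z')$ is consistent with both, since an amalgam would contain $n+1$ conjugates. Separation gives a quantifier-free formula $\varepsilon(z,z')$ over $C$ that expresses $h(z)=h(z')$ for solutions of $p$. By compactness, there is $\theta\in p$ such that $\varepsilon$ is transitive on the solutions of $\theta$ in every $(r+1)$-structure extending $C$.

Choose solutions $a_1=a,a_2,\dots,a_n$ of $p$ that give all conjugates. Let $\Omega$ be the orbit of $(a_1,\dots,a_n)$, and let $X=\langle C,a_1,\dots,a_n\rangle$.

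A *copy* is a $\Sigma_r$-embedding $e$ of $X$ over $C$ into an $r$-structure $Y$. An answer map $\alpha$ on $Y$ *respects* $e$ if $e$ is a $\Sigma_{r+1}$-embedding into $(Y,\alpha)$. Copies are *apart* if their images are apart over $C$ as $r$-structures.

*Step 2: if $\alpha$ and $\alpha'$ both respect $e$ and $f$, they give $\varepsilon(ea,fa)$ the same truth value.* Suppose it is true under $\alpha$. Let $W$ be the set of queries asked in its evaluation under $\alpha'$ on which the two maps differ. These queries are new, and are over neither $eX$ nor $fX$.

Take the substructure of $(Y,\alpha)$ generated by $eX$, $fX$ and all values occurring in the evaluation under $\alpha'$, and embed it into $\mathbb U$. The two copies of $(a_1,\dots,a_n)$ become tuples $x,y\in\Omega$. Apply Lem. 13 to the formulae $\theta$ and $\varepsilon$, evaluated at all components of the tuples. We get a chain from $x$ to $y$ that avoids $W$.

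Every member of the chain has a component whose function is $h(ea)=h(fa)$. These components link $ea$ to $fa$ by true instances of $\theta$ and $\varepsilon$.

Now change the answers on $W$ to those of $\alpha'$. By Lem. 12, the result is an $(r+1)$-structure extending $C$. The instances along the chain stay true, so $\varepsilon(ea,fa)$ holds by transitivity. Its evaluation is now the one under $\alpha'$, which proves the claim.

*Step 3: an equivalence relation at level $r$.* For apart copies, write $e\sim f$ if $\varepsilon(ea,fa)$ holds under an answer map respecting both. By Step 2, Lem. 12(a) and amalgamation, this depends only on the $\Sigma_r$-diagram of $(e,f)$. A pairwise apart family of copies is respected by one answer map. On such a family, $\sim$ therefore induces an equivalence relation with at most $n$ classes.

In particular, among $n+1$ pairwise apart copies, two are related. Use $(\mathrm F_r)$ to amalgamate such a pair with $Y$, identifying its first member with a given copy $e$ in $Y$. This yields a *proxy* for $e$: a copy $f\sim e$ that is apart from all of $Y$.

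For arbitrary copies, define $e\approx e'$ to mean $f\sim e'$, where $f\sim e$ is a copy apart from both, in some extension. The choice of $f$ does not matter. Indeed, given two choices $f_1,f_2$, take a proxy $f_3$ for $e$ over a structure containing both. Then $f_i\sim f_3$, so $f_i\sim e'$ is equivalent to $f_3\sim e'$ for $i=1,2$.

Given finitely many copies $e_i$, choose proxies $f_i$ successively. For $i\neq j$, we have $e_i\approx e_j$ exactly if $f_i\sim f_j$. Hence $\approx$ is an equivalence relation. It agrees with $\sim$ on apart copies.

*Step 4: the relation $\approx$ is quantifier-free.* Let $R^+(e,f)$ be the set of quantifier-free $\Sigma_r$-consequences of $T_{r+1}$, the diagram of $X$ written for both $e$ and $f$, and $\varepsilon(ea,fa)$. Define $R^-$ likewise with $\neg\varepsilon$. By compactness and Step 2, apart copies satisfy $R^+$ exactly if $e\sim f$, and $R^-$ exactly if $e\not\sim f$.

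Apartness is expressed by a set of existential formulae. Let $\Gamma^\pm$ consist of $T_r$, the statement that $e,e',f$ are copies with $f$ apart from $e$ and $e'$, and $R^+(e,f)\cup R^\pm(e',f)$. By Step 3 and amalgamation, the diagram of a pair of copies is consistent with $\Gamma^+$ exactly if $e\approx e'$, and with $\Gamma^-$ exactly if $e\not\approx e'$.

Separation thus gives a finite tuple $b$ from $X$ and a quantifier-free $\Sigma_r$-formula $\eta$ over $C$ such that $e\approx e'$ is equivalent to $\eta(eb,e'b)$.

*Step 5: the relation $\approx$ is trivial.* Every solution of the $\Sigma_r$-diagram of $b$ over $C$ extends to a copy, by amalgamation. So, by compactness, $\eta$ is an equivalence relation on the solutions of some formula $\theta'$ of that diagram. The $r$-function

$$g=\lambda z.\,[\theta'(z)\wedge\eta(b,z)]$$

satisfies $e(g)=e'(g)$ exactly if $e\approx e'$. There are related copies that are apart, so $g$ is a function over $C$. Hence all copies are equivalent.

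Finally, any two members of $\Omega$ determine copies in $\mathbb U$, and by (3) some third member is apart from both. The first components of all three therefore give the same function. Thus $n=1$. □

By Lem. 2, this establishes $(\mathrm F_{r+1})$ and completes the proof of Lem. 9.

## C Lemma 8: Transfer to Standard Models

The implications from (c) to (a) and from (a) to (b) are immediate. Assume (b), and pass to a named model of $\phi$. Expand its base to a structure with Skolem terms. In Sects. C.1 and C.2, $T$ is the universal theory of this expansion. By Lem. 3, the results of Appendix B apply to it.

We will replace $\mathit{app}$ by a finite table. Restricting the given model does not always suffice. For example, put $u_x=\lambda y.[y>x]$ and $s=\lambda x.\,P(u_x)-1$, where $P$ is $0$ on the zero function and $1$ elsewhere. Evaluating $s$ on a finite set $W$ asks for $P(u_{\max W})=1$. But $u_{\max W}$ agrees with $s$ on $W$, and $P(s)=0$. We avoid such collisions by changing some answers.

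### C.1 Switches

**Lemma 15.** *Let $\lambda\bar y.\,t(\bar c,\bar y)$ be a new $(r+1)$-function over an $(r+1)$-structure $C$. Then there are an $r$-structure $Y\supseteq C$, a tuple $\bar w$ in $Y$, and two answer maps on $Y$ extending that of $C$, under which $t(\bar c,\bar w)$ has different values.*

We call these data a *switch*.

*Proof.* Otherwise, $t(\bar c,\bar w)$ can always be computed under the map that answers $0$ to all new queries not over $C$. By $(\mathrm O_r)$, the $\Sigma_r$-structure generated by $C$ and $\bar w$ is closed under this map, and its expansion depends only on the $\Sigma_r$-diagram of $\bar w$ over $C$. Lem. 11 then shows that the function is old. □

### C.2 Finite Tables

Let $M$ be a model of $T_0$. A *cylinder* is a set of queries over the sorts of $M$, in the sense of Sect. 3.2, given by a name and finitely many constraints $h_i(\bar w)=v$. It *covers* a finite set if it constrains each $h_i$ at all tuples from that set. A *table* is a finite set of disjoint cylinders, each labelled with an answer. It *forces* a statement if the statement holds for every map $\mathit{app}$ that gives these answers on the cylinders.

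With $m$ independent switches, a new function can take $2^m$ patterns of values. We need one pattern that misses all cylinders built at lower levels, and therefore keep their number polynomial in $m$.

A *family* of dimension $k$ assigns a tuple $a_I$ of fixed sorts to every $k$-element set $I$ of positive integers. Let $a[J]$ list the $a_I$ with $I\subseteq J$ in lexicographic order, and put $a[m]=a[\{1,\dots,m\}]$. The family is *homogeneous* if the diagram of $a[J]$ depends only on $|J|$.

By Ramsey's theorem and compactness, every family $a$ has a homogeneous *limit* $a^*$ in some structure of the same level. This means that each quantifier-free formula true of $a^*[m]$ is true of some $a[J]$ with $|J|=m$.

**Lemma 16.** *Let $a$ be a homogeneous family in an $r$-structure. Let $\Delta$ be a finite set of quantifier-free $\Sigma_r$-formulae and $r$-query terms. There is a constant $c$ such that, for all large $m$, there exist:*

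- *a model $M$ of $T_0$ containing $a[m]$ with its $\Sigma_0$-diagram,*
- *a table $\tau$ over $M$, and*
- *a cylinder $Z_u$ for every new query $u$ denoted by an instance of $\Delta$ over $a[m]$.*

*These have the following properties:*

*(a) The cylinders of $\tau$ and the $Z_u$ are pairwise disjoint, cover $a[m]$, and number at most $m^c$.*

*(b) The table forces every true instance over $a[m]$ of a formula in $\Delta$. It also forces every instance denoting $u$ to lie in $Z_u$.*

*Proof.* For $r=0$, let $M$ be a universal domain and $\tau$ the empty table. Let $Z_u$ prescribe the values of $u$ on $a[m]$ and at points distinguishing it from the other queries.

Assume the lemma for $r$, and let $a$ lie in an $(r+1)$-structure $C$. Call a formula *flat* if it is the conjunction of a quantifier-free $\Sigma_r$-formula and equations $f_q(\bar x)\doteq x$. Every quantifier-free formula can be made flat by naming its subterms.

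*Recording facts.* Choose $k$ so large that any two instances of $\Delta$ over $a$ lie over some $a[I]$ with $|I|=k$. Require the same for any one instance together with an argument tuple from $a$ for one of its functions. After enlarging $C$, there are tuples $b_I$ and true flat formulae $\Phi_I=\Phi(a[I],b_I)$ that entail, modulo $T_{r+1}$, the following facts about instances over $a[I]$:

1. all true instances of formulae in $\Delta$;
2. the equality of any two instances that denote the same query;
3. the values of the functions of each query instance at all tuples from $a[I]$;
4. for any two different queries with the same name, their different values at some point.

The points and values are entries of $a[I]$ or $b_I$. By homogeneity and amalgamation, one formula $\Phi$ serves for all $I$.

*Adding switches.* Consider triples $\nu=(I,q,j)$, where $q$ is a new query instance over $a[I]$ and $j>\max I$. Choose a new function of $q$, uniformly in $I$, and take a separate switch for each $\nu$ by Lem. 15. The switch provides a point $\bar w_\nu$, two values $v_\nu^0\neq v_\nu^1$, and flat formulae $\Psi_\nu^0,\Psi_\nu^1$ recording the two evaluations.

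Amalgamate the $r$-structures of all switches so that they are pairwise apart over $C$. Their answer maps can then be chosen independently. Thus, for every *selection* $e\colon\nu\mapsto e(\nu)\in\{0,1\}$, the formulae

$$\Phi_I\quad\text{and}\quad\Psi_\nu^{e(\nu)}\qquad\text{(for all }I,\nu)\tag{6}$$

are jointly consistent with $T_{r+1}$ and the $\Sigma_r$-diagram of their parameters.

Form a family of dimension $k+1$ in this $r$-structure. Its entry at $I\cup\{j\}$ lists $a[I]$, $b_I$ and the parameters of all switches $(I,q,j)$. Pass to a homogeneous limit $a^*$, keeping the notation for its entries. Equalities between entries, the $\Sigma_r$-diagram of $a[m]$, and the inequalities $v_\nu^0\neq v_\nu^1$ are preserved. So is the consistency of (6), because an inconsistency would be caused by one formula of the diagram, and that formula holds somewhere in the original family.

*Applying the hypothesis.* Let $\Delta^*$ contain the $\Sigma_r$-parts and the query terms of the flat formulae. Some of their equations $f_q(\bar x)\doteq x$ may have an old query in $a^*$. By $(\mathrm O_r)$ and consistency, such an equation is entailed modulo $T_{r+1}$ by a true quantifier-free $\Sigma_r$-formula in its parameters. Add these formulae to $\Delta^*$. By homogeneity, finitely many suffice.

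Apply the induction hypothesis to $a^*$, $\Delta^*$ and $2m$, obtaining at most $(2m)^{c^*}$ cylinders. Restrict attention to $I\subseteq\{1,\dots,m\}$ and $m<j\leq2m$.

For any selection $e$, the equations in (6) give each new $r$-query at most one answer. Label its cylinder with that answer, or with $0$ if there is none, and add it to the table. The resulting table $\tau_e$ forces (6). Its cylinders do not depend on $e$; only their labels do.

*Choosing the selection.* For each new $(r+1)$-query $u$ in the statement, fix one pair $(I,q)$ denoting it. The $m$ switches $(I,q,j)$ offer $2^m$ different patterns of values at the points $\bar w_\nu$. Each cylinder of $\tau_e$ with the name of $u$ covers these points, so it admits at most one pattern. Once $2^m>(2m)^{c^*}$, some pattern is admitted by none. Different queries use different switches, so one selection $e$ achieves this for all $u$.

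Let $\tau=\tau_e$. Let $Z_u$ prescribe the name of $u$, the chosen pattern, and all values recorded for $u$ in items 3 and 4. By item 2, every instance denoting $u$ is forced to lie in $Z_u$. Together with item 1, this gives (b).

The pattern separates $Z_u$ from the cylinders of $\tau$. Item 4 separates it from the other $Z_{u'}$ with the same name, and item 3 shows that it covers $a[m]$. The number of queries $u$ is polynomial in $m$, which gives (a). □

### C.3 From Tables to λ-Terms

Apply Lem. 16 to $\Delta=\{\phi\}$ and the constant family consisting of the values of the symbols of $\phi$. We obtain a table that forces $\phi$. Answering all other queries with $0$ gives a named model of $\phi$.

By induction on types, associate with each name $n$ a λ-term $\hat n$ with parameters of sort $\iota$, and put $\hat w=w$ for base elements. On arguments $H_1,\dots,H_k$, the term $\hat n$ checks each cylinder with name $n$, testing a constraint $h_i(w_1,\dots,w_l)=v$ by

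$$H_i\,\hat w_1\cdots\hat w_l\doteq v .$$

It returns the label of the matching cylinder, or $0$ if there is none.

A term (1) has the same value in the named model as in the full type hierarchy after every name $n$ is replaced by $\hat n$. This follows by induction on the term: in the last clause of (1), the hypothesis shows that all tests have the same outcome on both sides.

Substituting the terms $\hat n$ for the function symbols of $\phi$ and normalising therefore gives a quantifier-free first-order formula that is true of the parameters. This formula uses only the original signature $\Sigma$, and it holds in a model of the original theory $T$. Its negation is thus not valid in $\mathcal K$, so it is satisfiable in $\mathcal K$. This proves (c) and completes the proof of Lem. 8. □
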